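\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{bm,amsthm,amsmath,amssymb,babel}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mmse}{\operatorname{mmse}}

\begin{document}

\title{Measurement and Power Allocation for Non-uniformly Sparse Signals: A Direct-Sum Bound for Arbitrary Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds what any non-adaptive measurement matrix and any decoder can achieve on a signal with independent entries, unknown amplitudes, and finitely many blocks of different sparsity. The noise is Gaussian, the sensing power is limited, and the dimensions grow proportionally. We prove that every scheme admits a split of its measurements among the blocks such that each block, against the worst amplitudes of the others, obeys the Shannon bound for its own share. The proof rests on a sharp inequality for Gaussian channels with unknown interference gains. In the sparse limit, for three-point priors, this determines the region of amplitude thresholds above which the blocks can be recovered, and block-diagonal matrices attain its interior. The optimal power allocation for these thresholds moves from the square-root law of Zhao and Dai to a linear law as measurements become scarce. In the same limit, the minimax mean squared errors of the individual blocks are determined within a factor $e$, whatever the number of blocks. For the total error and arbitrary sparsities, we determine the required number of measurements up to a factor near one, one extra measurement per nonzero entry, and a constant factor in the error.
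\end{abstract}

\section{Introduction}

In compressed sensing, a sparse vector $\bm{x}\in\mathbb{R}^{n}$ is estimated from
\begin{equation}
\bm{y}=\bm{A}\bm{x}+\bm{w},\qquad \bm{A}\in\mathbb{R}^{m\times n},\quad \bm{w}\sim\mathcal{N}(0,\sigma^{2}\bm{I}).\label{eq:model}
\end{equation}
The entries often fall into known blocks, such as wavelet scales, with different probabilities $\epsilon_j$ of being nonzero. Zhao and Dai \cite{ZD} asked how a sensing power budget should be divided among such blocks. They considered a Gaussian matrix and approximate message passing (AMP) with soft thresholding. They found that the worst-case mean squared error (MSE) is smallest when column power is proportional to $\sqrt{M^{\#}(\epsilon_j)}$, where $M^{\#}$ is the minimax risk of scalar soft thresholding \cite{DMM}.

We ask how much more is possible when both the matrix and the decoder are free. For uniform sparsity, lower bounds for arbitrary matrices appear in \cite{ASZ,PW,CD,Ver}, and a sharp minimax constant for i.i.d.\ Gaussian matrices in \cite{GGWM}. Optimal phase transitions for known priors are given in \cite{WV,DJM}, and limits for convex decoders with rotationally invariant matrices in \cite{TYR}. These results do not describe how blocks of different power compete for measurements. The natural tool for that question is the multiple-access bound \cite{JKR}, which lets a strong block be superposed on a weak one and reuse its dimensions. We show that unknown amplitudes remove this benefit: the multiple-access bound can underestimate the number of measurements by a factor proportional to the number of blocks.

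Our lower bounds use the relation between mutual information and estimation error \cite{GSV,PV}, averaged over independent random amplitudes. Signals with many amplitude scales were used for lower bounds in \cite{DIPW}. The matching schemes combine known ideas: exponential power allocation \cite{JB,BK}, layering against an unknown gain \cite{SS}, random column scaling \cite{XC}, and AMP with firm thresholding \cite{DJoM}.

The main contribution is the converse. Theorem~\ref{thm:split} is a finite-dimensional inequality that is tight for orthogonal signalling. Theorem~\ref{thm:block} turns it into a direct-sum bound for compressed sensing with independent entries, and Theorem~\ref{thm:total} treats the total MSE. In the sparse limit, Theorem~\ref{thm:alloc} gives the exact optimal allocation for recovery thresholds under three-point priors. It also gives the blockwise minimax errors within a factor $e$. We do not obtain the exact constant for the MSE.

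\section{Problem Formulation and Preliminaries}

The index set $[n]$ is divided into blocks $\mathcal{I}_1,\dots,\mathcal{I}_s$ of sizes $n_j$. We let $n\to\infty$ with $m/n\to\delta>0$ and $n_j/n\to c_j>0$, keeping $\epsilon_j\in(0,1]$ and $\sigma>0$ fixed. Let $\mathcal{F}_\epsilon$ be the set of laws with finite variance and mass at least $1-\epsilon$ at zero. The entries of $\bm{x}$ are independent, and those in block $j$ have a common law $p_j\in\mathcal{F}_{\epsilon_j}$. The \emph{three-point prior} of amplitude $\mu\ge0$ is the law of $\mu\xi$, where $\xi$ equals $1$ and $-1$ with probability $\epsilon_j/2$ each, and is zero otherwise.

A \emph{scheme} with block powers $\sigma_j^2>0$ is a sequence of matrices and decoders. The matrix may be random. It is independent of $(\bm{x},\bm{w})$, does not depend on $p=(p_1,\dots,p_s)$, and has columns satisfying
\[
\sum_{i\in\mathcal{I}_j}\E\|\bm{A}_i\|^2\le n_j\sigma_j^2 .
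\]
The power budget of \cite{ZD} is $\sum_jc_j\sigma_j^2=1$. The decoder knows $\bm{A}$. Our lower bounds also allow it to know $p$, while our constructions do not use $p$.

We measure performance by
\[
E_j(p)=\limsup_{n\to\infty}\frac1n\E\|\hat{\bm{x}}_{\mathcal{I}_j}-\bm{x}_{\mathcal{I}_j}\|^2,\qquad
D_j=\sup_pE_j(p),\qquad
D_{\rm tot}=\sup_p\limsup_{n\to\infty}\frac1n\E\|\hat{\bm{x}}-\bm{x}\|^2 .
\]
Clearly $\max_jD_j\le D_{\rm tot}\le\sum_jD_j$. In \cite{ZD} the second inequality is an equality, because one choice of priors is least favorable for all blocks. Put
\[
k_j=c_j\epsilon_j,\qquad \ell_j=\log\frac{5}{4\epsilon_j},\qquad h_j=2k_j\ell_j ,
\]
with natural logarithms. As $\epsilon_j\to0$, we have $h_j\sim c_jM^{\#}(\epsilon_j)$. The \emph{relative error} $\rho_j(\mu)$ is the supremum of $E_j(p)/(k_j\mu^2)$ over three-point priors with amplitude $\mu>0$ in block $j$ and arbitrary amplitudes in the other blocks. Finally, let
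\[
C(x,P)=x\log\Big(1+\frac Px\Big),\quad C(0,P)=0,\qquad
\Phi(\beta)=\int_0^1(e^{\beta v}-1)\,dv=\frac{e^\beta-1-\beta}{\beta}.
\]
The function $C$ is continuous and nondecreasing in $x$.

\subsection{Background on Gaussian Channels and AMP}

Let $\bm{V}_1,\dots,\bm{V}_s\in\mathbb{R}^m$ be random vectors which, given a random element $\bm{A}$, are independent, centered and finitely valued. Assume $\E\|\bm{V}_j\|^2\le P_j$ with $0<P_j<\infty$. Let $\bm{W}\sim\mathcal{N}(0,\bm{I})$ be independent of all of these. For gains $g\in[0,\infty)^s$, define
\begin{equation}
\bm{U}_j=\sqrt{g_j}\,\bm{V}_j,\qquad \bm{U}=\sum_j\bm{U}_j,\qquad \bm{Y}_g=\bm{U}+\bm{W},\qquad I_j(g)=I(\bm{V}_j;\bm{Y}_g\mid\bm{A}).\label{eq:channel}
\end{equation}
We write $(u,g_{-j})$ for $g$ with its $j$th entry replaced by $u$. By data processing, setting other gains to zero cannot decrease $I_j$. In particular $2I_j(g)\le g_jP_j$.

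Write $\Delta_g(\bm{X})=\bm{X}-\E[\bm{X}\mid\bm{Y}_g,\bm{A}]$ and $d_j(g)=\E\langle\Delta_g(\bm{U}_j),\Delta_g(\bm{U})\rangle$. Estimating $\bm{U}$ by $\bm{Y}_g$, and then using the Cauchy--Schwarz inequality, gives
\begin{equation}
\sum_jd_j(g)=\E\|\Delta_g(\bm{U})\|^2\le m,\qquad |d_j(g)|\le\sqrt{mg_jP_j}.\label{eq:slopes}
\end{equation}
The gradient formula of \cite{PV}, in the real case, states that $\nabla_{\bm{H}}I(\bm{X};\bm{H}\bm{X}+\bm{W})=\bm{H}\bm{E}$, where $\bm{E}$ is the error covariance of the conditional mean. Take $\bm{H}=[\sqrt{g_1}\bm{I},\dots,\sqrt{g_s}\bm{I}]$ and condition on $\bm{A}$. By the chain rule, the total mutual information differs from $I_j$ by a term that does not depend on $g_j$. Hence
\begin{equation}
2I_j(g)=\int_0^{g_j}d_j(u,g_{-j})\,\frac{du}{u}.\label{eq:gradient}
\end{equation}

We also use state evolution \cite{BM}, in the form that allows weighted errors \cite{JM,BMN}. Let $\bm{G}$ be an $m'\times n'$ matrix of i.i.d.\ $\mathcal{N}(0,1/m')$ entries, with $m'/n'\to\delta'>0$, and let $\bm{y}=\bm{G}\bm{u}+\bm{w}$. Suppose that the pairs $(u_i,\omega_i)$ are i.i.d.\ copies of $(u,\omega)$, independent of $(\bm{G},\bm{w})$, with $\E u^2<\infty$ and $\omega$ bounded. For smooth Lipschitz functions $\eta_t$, start from $\bm{u}^0=0$ and $\bm{r}^0=\bm{y}$, and iterate
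\begin{equation}
\bm{u}^{t+1}=\eta_t(\bm{u}^t+\bm{G}^T\bm{r}^t),\qquad
\bm{r}^{t+1}=\bm{y}-\bm{G}\bm{u}^{t+1}+\frac{\bm{r}^t}{m'}\sum_i\eta_t'\big((\bm{u}^t+\bm{G}^T\bm{r}^t)_i\big).\label{eq:amp}
\end{equation}
Let $Z$ be an independent standard normal variable, and set
\[
\tau_0^2=\sigma^2+\E u^2/\delta',\qquad \tau_{t+1}^2=\sigma^2+\E(\eta_t(u+\tau_tZ)-u)^2/\delta' .
\]
Then, for each fixed $t$, in probability,
\begin{equation}
\frac{\|\bm{r}^t\|^2}{m'}\to\tau_t^2,\qquad
\frac1{n'}\sum_i\omega_i(u_i^{t+1}-u_i)^2\to\E\big[\omega(\eta_t(u+\tau_tZ)-u)^2\big].\label{eq:se}
\end{equation}

\section{Splitting the Dimensions of a Gaussian Channel}

A user of power $P_j$ that has $m_j$ dimensions to itself can convey at most $C(m_j,P_j)/2$ nats. The next theorem says that users facing unknown interference gains cannot do better by overlapping.

\begin{thm}\label{thm:split}
In the channel (\ref{eq:channel}), let $m_1,\dots,m_s>0$ be real numbers and put $\gamma_j=P_j/m_j$. Draw the gains $g_j\in(0,1]$ independently, with densities proportional to $u/(1+\gamma_ju)^2$. If
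\[
2\,\E I_j(1,g_{-j})\ge C(m_j,P_j)\quad\text{for every }j,
\]
then $\sum_jm_j\le m$.
\end{thm}

\begin{rem}[\emph{Relation with Interference Channels}]
The bound is approached by nearly Gaussian inputs on orthogonal subspaces. Robustness to the powers of other users is known as near--far resistance \cite{LV}. The closest results we know are the one-bit approximation for the two-user compound interference channel \cite{RPV} and the collapse of degrees of freedom under channel uncertainty \cite{DJ}. Those works allow narrower uncertainty. Here the interfering gains range down to zero, and the bound is exact at finite power for any number of users.
\end{rem}

\subsection{Derivations}

The first inequality in (\ref{eq:slopes}) is tight only at high power. We strengthen it by estimating a weighted sum of the inputs and removing the users in order of their weights.

\begin{lem}\label{lem:peel}
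Fix $g$ and weights $\alpha_1,\dots,\alpha_s>0$. For $t\ge0$, put $g^t_j=g_j\one\{\alpha_j>t\}$. Then
\begin{equation}
\sum_j\int_0^\infty2(\alpha_j-t)_+\,d_j(g^t)\,dt\le m+\sum_j(\alpha_j-1)^2g_jP_j.\label{eq:peel}
\end{equation}
\end{lem}

\begin{IEEEproof}
Let
\[
Q(t)=\E\Big\|\Delta_{g^t}\Big(\sum_j(\alpha_j-t)_+\sqrt{g_j}\,\bm{V}_j\Big)\Big\|^2 .
\]
On an interval containing none of the weights, $g^t$ is constant and $\Delta_{g^t}$ is a fixed linear map. On such an interval, $Q'(t)=-2\sum_j(\alpha_j-t)_+d_j(g^t)$.

When $t$ reaches a weight, the users with that weight have coefficient zero in the estimated vector, and they are removed from the observation. They were independent additive noise, so $Q$ can only jump downward. Since $Q(t)=0$ for large $t$, the left side of (\ref{eq:peel}) is at most $Q(0)$.

To bound $Q(0)$, estimate $\sum_j\alpha_j\bm{U}_j$ by $\bm{Y}_g$. The error is $\sum_j(\alpha_j-1)\bm{U}_j-\bm{W}$, a sum of orthogonal terms. Its mean square is at most the right side of (\ref{eq:peel}).
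\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:split}]
Let
\[
\alpha_j(u)=1+\frac1{\gamma_ju},\qquad \Omega_j=\log(1+\gamma_j)-\frac{\gamma_j}{1+\gamma_j}>0 .
\]
The density of $g_j$ is $1/(\Omega_ju\,\alpha_j(u)^2)$. We apply Lemma~\ref{lem:peel} with weights $\alpha_j(g_j)$ and take expectations. All integrals below converge absolutely by (\ref{eq:slopes}). On the right side of (\ref{eq:peel}),
\begin{equation}
\E\big[(\alpha_j(g_j)-1)^2g_jP_j\big]=\frac{m_j}{\Omega_j}\int_0^1\frac{\gamma_j\,du}{(1+\gamma_ju)^2}=\frac{m_j}{\Omega_j}\,\frac{\gamma_j}{1+\gamma_j}.\label{eq:penalty}
\end{equation}

For the $j$th term on the left, condition on $g_{-j}$ and put $F(u,t)=I_j(u,g_{-j}^t)$. Let $t_1<\dots<t_r$ be the distinct weights of the other users. Removing users cannot decrease $I_j$, so
\[
F(u,t)=F(u,0)+\sum_{l=1}^r\one\{t\ge t_l\}F_l(u),\qquad F_l\ge0,\quad F_l(0)=0 .
\]
For $c\ge0$, define
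\[
w_c(u)=\int_c^\infty\frac{2(\alpha_j(u)-t)_+}{\alpha_j(u)^2}\,dt=\Big(1-\frac{c}{\alpha_j(u)}\Big)_+^2 .
\]
This function is nonnegative, bounded and nonincreasing in $u$, and $w_0=1$. By (\ref{eq:gradient}), the conditional expectation of the $j$th term equals
\[
\frac2{\Omega_j}\int_0^1\!\int_0^\infty\frac{2(\alpha_j(u)-t)_+}{\alpha_j(u)^2}\,\partial_uF(u,t)\,dt\,du
=\frac2{\Omega_j}\Big[F(1,0)+\sum_l\int_0^1w_{t_l}(u)F_l'(u)\,du\Big].
\]
Each integral in the sum equals $w_{t_l}(1)F_l(1)-\int_0^1w_{t_l}'F_l$, which is nonnegative. The $j$th term therefore has expectation at least $2\E I_j(1,g_{-j})/\Omega_j$. Together with (\ref{eq:penalty}), this gives
\[
\sum_j\frac1{\Omega_j}\Big[2\,\E I_j(1,g_{-j})-\frac{m_j\gamma_j}{1+\gamma_j}\Big]\le m .
\]
By hypothesis, the $j$th bracket is at least $m_j\Omega_j$.
\end{IEEEproof}

\section{Reconstruction MSE of an Arbitrary Scheme}

The two bounds of this section hold for every sparsity profile and every choice of block powers.

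\begin{thm}\label{thm:block}
For every scheme there are $\delta_1,\dots,\delta_s\ge0$ with $\sum_j\delta_j=\delta$ such that, for all $j$ and all $\mu>0$,
\begin{equation}
h_j\big(1-\rho_j(\mu)\big)\le C\Big(\delta_j,\frac{k_j\mu^2\sigma_j^2}{\sigma^2}\Big).\label{eq:directsum}
\end{equation}
For the same split,
\begin{equation}
D_j\ge\frac1e\cdot\frac{\sigma^2}{\sigma_j^2}\,\delta_j\Phi\Big(\frac{h_j}{\delta_j}\Big),\label{eq:blocklower}
\end{equation}
where the right side is infinite if $\delta_j=0$.
\end{thm}

For the total error, define
\[
N(D)=\sum_j\frac{h_j}{\log(1+z_j)},\qquad z_j=\frac{\sigma_j^2D}{\delta\sigma^2}.
\]

\begin{thm}\label{thm:total}
If a scheme has $D_{\rm tot}\le D$, where $0<D<\infty$, then $\delta\ge(1-a)^3N(D/a^3)$ for every $a\in(0,1)$.
\end{thm}

\begin{rem}[\emph{Relation with the Formula of Zhao and Dai}]
The minimax error $D$ computed in \cite{ZD} is the solution of
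\[
\delta=\sum_jc_jM^{\#}(\epsilon_j)\,(1+1/z_j).
\]
For sparse blocks, $N$ replaces the factor $1+1/z_j$ by $1/\log(1+z_j)$. The two agree as $z_j\to0$, but only the second tends to zero as the power grows. Corollary~\ref{cor:total} shows that this improvement is attainable, up to the losses stated there.
\end{rem}

\subsection{Derivations}

By rescaling $\bm{A}$, we may take $\sigma=1$. The following lemma converts small error into information.

\begin{lem}\label{lem:info}
Let $\xi$ have the three-point law with amplitude $1$ and parameter $\epsilon$, and let $\ell=\log(5/(4\epsilon))$. For every observation $O$,
\[
I(\xi;O)\ge\ell\,\big(\epsilon-\mmse(\xi\mid O)\big).
\]
\end{lem}

\begin{IEEEproof}
For integers $r\ge1$ we have $\binom{2r}{r}\ge4^r/(2\sqrt r)$, $\ell^r\le e^\ell(r/e)^r$ and $r!\ge\sqrt{2\pi r}\,(r/e)^r$. Hence
\[
\frac{\epsilon(4\ell)^rr!}{(2r)!}\le\frac{2\epsilon\sqrt r\,\ell^r}{r!}\le\frac54\sqrt{\frac2\pi}<1 .
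\]
Comparing power series gives $\E e^{t\xi}\le e^{t^2/(4\ell)}$. By the variational formula for relative entropy, a law with mean $v$ has divergence at least $\sup_t\{tv-t^2/(4\ell)\}=\ell v^2$ from the law of $\xi$. Apply this to the posterior law, and use $\E(\E[\xi\mid O])^2=\epsilon-\mmse(\xi\mid O)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:block}]
Let $\delta_j^*\in[0,\infty]$ be the infimum of the values $\delta_j\ge0$ for which (\ref{eq:directsum}) holds for all $\mu$. By continuity and monotonicity of $C$, it suffices to prove $\sum_j\delta_j^*\le\delta$.

Give amplitude zero to the blocks with $\delta_j^*=0$ and omit them. For each remaining block, choose $0<\delta_j<\delta_j^*$. Then there is $\mu_j>0$ with
\begin{equation}
h_j(1-\rho_j(\mu_j))>C(\delta_j,k_j\mu_j^2\sigma_j^2).\label{eq:violate}
\end{equation}
In Theorem~\ref{thm:split}, take
\[
\bm{V}_j=\mu_j\sum_{i\in\mathcal{I}_j}\bm{A}_i\xi_i,\qquad P_j=n_j\epsilon_j\mu_j^2\sigma_j^2,\qquad m_j=\delta_jn_j/c_j,
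\]
where the $\xi_i$ are independent three-point variables of amplitude $1$. The ratio $\gamma_j$ does not depend on $n$, so neither does the law of the gains.

For fixed $g$, the vector $\bm{Y}_g$ is the observation (\ref{eq:model}) under three-point priors with amplitudes $\sqrt{g_l}\,\mu_l$. Independence gives $I_j(g)\ge\sum_{i\in\mathcal{I}_j}I(\xi_i;\bm{Y}_g,\bm{A})$. Lemma~\ref{lem:info} therefore yields, for every $g_{-j}$,
\[
\liminf_{n\to\infty}\frac2nI_j(1,g_{-j})\ge h_j(1-\rho_j(\mu_j)).
\]
By Fatou's lemma and (\ref{eq:violate}), the hypothesis of Theorem~\ref{thm:split} holds for large $n$. Thus $\sum_j\delta_j\le\delta$. Letting $\delta_j\uparrow\delta_j^*$ proves (\ref{eq:directsum}).

Now $D_j\ge k_j\mu^2\rho_j(\m_j)$ with $\m_j=\mu$, for every $\mu$. If $\delta_j=0$, then $\rho_j\ge1$ and $D_j=\infty$. Otherwise put $\beta=h_j/\delta_j$ and $f(v)=e^{\beta(1-v)}-1$ for $0\le v\le1$. Choosing $k_j\mu^2\sigma_j^2=\delta_jf(v)$ in (\ref{eq:directsum}) gives $\rho_j(\mu)\ge v$, so
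\[
D_j\ge\frac{\delta_j}{\sigma_j^2}\max_vvf(v).
\]
At a maximizer $v_*$ we have $(\log f)'(v_*)=-1/v_*$. Since $\log f$ is concave, $f(v)\le f(v_*)e^{1-v/v_*}$. Integrating gives $\Phi(\beta)\le e\,v_*f(v_*)$, which proves (\ref{eq:blocklower}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:total}]
We now treat each coordinate as a user, with $\bm{V}_i=\bm{A}_i\xi_i$. Set
\[
\lambda=\frac D{a\delta},\qquad L_j=\log\Big(1+\frac{\lambda\sigma_j^2}{a^2}\Big),\qquad g_j^-=\frac{2a\ell_j}{\sigma_j^2},\qquad g_j^+=g_j^-e^{L_j}.
\]
Draw the gains independently. For $i\in\mathcal{I}_j$, let $g_i=g_j^+$ with probability $a$, and otherwise let $\log g_i$ be uniform on $(\log g_j^-,\log g_j^+)$. The entries $x_i=\sqrt{g_i}\,\xi_i$ then have admissible priors that do not depend on $n$.

Reveal $g$ to the decoder. Let $v_i$ be the minimum MSE for $\xi_i$, conditional on $g_i=g_j^+$. Since $L_je^{L_j}\ge e^{L_j}-1$, we have $ag_j^+\ge2\lambda\ell_j/L_j$. Consequently
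\begin{equation}
\sum_j\sum_{i\in\mathcal{I}_j}\frac{2\ell_jv_i}{L_j}\le\frac1\lambda\sum_j\sum_{i\in\mathcal{I}_j}ag_j^+v_i\le\frac{nD+o(n)}\lambda=na\delta+o(n).\label{eq:errorbudget}
\end{equation}

Let $g'$ be obtained from $g$ by setting to zero every gain that equals its upper endpoint. By (\ref{eq:gradient}), for $i\in\mathcal{I}_j$,
\[
\E d_i(g')=\frac{2(1-a)}{L_j}\,\E\big[I_i(g_j^+,g'_{-i})-I_i(g_j^-,g'_{-i})\big]
\ge\frac{1-a}{L_j}\Big[2\ell_j(\epsilon_j-v_i)-g_j^-\epsilon_j\E\|\bm{A}_i\|^2\Big].
\]
Here we used $I_i(g_j^+,g'_{-i})\ge I_i(g_j^+,g_{-i})$ and Lemma~\ref{lem:info}. Sum over $i$, and apply (\ref{eq:slopes}) and (\ref{eq:errorbudget}). In the limit,
\[
\delta\ge(1-a)\Big[(1-a)\sum_j\frac{h_j}{L_j}-a\delta\Big].
\]
The sum is $N(D/a^3)$. Hence $(1-a)^2N(D/a^3)\le(1+a)\delta\le\delta/(1-a)$.
\end{IEEEproof}

\section{AMP with Separately Measured Blocks}

We match these bounds with block-diagonal matrices. The column powers vary within each block, so that AMP can recover the block in stages.

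\begin{thm}\label{thm:ach}
Fix $a\in(0,1/2]$. There is a positive nonincreasing function $b$ on $(0,1]$, with $b(\epsilon)\sim2\log(1/\epsilon)$ as $\epsilon\to0$, for which the following holds. Suppose that $\beta_j>0$, $\sum_j\delta_j\le\delta$, and
\begin{equation}
\kappa_j:=\frac{k_j}{\delta_j}\Big(1+2a+\frac{b(\epsilon_j)+6/a}{\beta_j}\Big)\in(0,1)\quad\text{for all }j.\label{eq:kappa}
\end{equation}
Then, for any block powers, each of the following is achieved by some block-diagonal scheme with an AMP decoder.
\begin{enumerate}
\item $D_j\le(1+a)\sigma^2\delta_j\Phi(\beta_j)/\sigma_j^2$ for all $j$.
\item $\rho_j(\mu)\le2/b(\epsilon_j)$ for all $j$ and all $\mu$ with $k_j\mu^2\sigma_j^2\ge\sigma^2\delta_j(e^{\beta_j}-1)$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:total}
For each $a\in(0,1/2]$ there is a constant $K$, depending only on $a$, such that $D_{\rm tot}\le2KD$ is achievable whenever
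\[
\delta\ge(1+3a)\Big(N(D)+\sum_jk_j\Big).
\]
\end{cor}

The constants in Corollary~\ref{cor:total} and Theorem~\ref{thm:total} do not depend on the number, sizes, sparsities or powers of the blocks.

\subsection{Derivations}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ach}]
We treat one block, and drop the index $j$ from $\epsilon$, $\beta$ and $\kappa$.

\emph{The denoiser.} Define $\lambda>0$ by $\E[Z^2\one\{|Z|>\lambda\}]=a\epsilon$. Let $b=b(\epsilon)$ be the least number that is at least $(\lambda+1)^2$ and satisfies
\[
u^2\,\mathbb{P}(Z>|u|-\lambda-1)\le a\quad\text{whenever }u^2\ge b .
\]
Both $\lambda$ and $b$ are nonincreasing in $\epsilon$. Gaussian tail estimates give $\lambda^2\sim2\log(1/\epsilon)$ and $\sqrt b=\lambda+O(\sqrt{\log\lambda})$.

Let $\eta(z)=z\,\chi(|z|-\lambda)$, where $\chi$ is smooth, takes values in $[0,1]$, vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. Then $\E\eta(Z)^2\le a\epsilon$. By convexity of the square,
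\[
(\eta(u+Z)-u)^2\le Z^2+u^2\one\{|u+Z|<\lambda+1\}.
\]
So the risk at any $u$ is at most $1+a+u^2\one\{u^2\le b\}$.

\emph{The scheme.} Give the block $\lfloor m\delta_j/\delta\rfloor$ rows of its own, and a Gaussian matrix $\bm{G}$ as in Section II-A. Let the $\zeta_i$ be i.i.d.\ copies of a variable $\zeta$, chosen below, that is bounded away from zero and infinity. Put $v=\sigma_j^2/\E\zeta$ and $\bm{A}_i=\sqrt{v\zeta_i}\,\bm{G}_i$. This meets the power constraint, and the block's observation is $\bm{y}=\bm{G}\bm{u}+\bm{w}$ with $u_i=\sqrt{v\zeta_i}\,x_i$.

Run (\ref{eq:amp}) with $\eta_t(z)=\hat\tau_t\eta(z/\hat\tau_t)$, where $\hat\tau_t^2=\|\bm{r}^t\|^2/m'$. Stop at the first $t$ with $\hat\tau_{t+1}^2\ge\kappa\hat\tau_t^2$, and return $\hat x_i=u_i^{t+1}/\sqrt{v\zeta_i}$. Return zero if a residual vanishes or if no stop occurs within $n$ steps.

The maps $(z,\tau)\mapsto\tau\eta(z/\tau)$ and $(z,\tau)\mapsto\eta'(z/\tau)$ are Lipschitz on $\tau\ge\sigma/2$, and $\|\bm{G}\|$ is bounded in probability. By induction on $t$, using $\hat\tau_t$ in place of $\tau_t$ changes the iterates by $o(\sqrt n)$ in probability. Thus (\ref{eq:se}) applies, with $\omega_i=1/(v\zeta_i)$ and $\delta'=\delta_j/c_j$.

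Since $\tau_t\ge\sigma$ for all $t$ and $\kappa<1$, some $T$ has $\tau_{T+1}^2>\kappa\tau_T^2$. With probability tending to one, the algorithm therefore stops at a time $t\le T$ for which
\begin{equation}
\tau_{t+1}^2\ge\kappa\tau_t^2.\label{eq:stop}
\end{equation}
Moreover, $|\eta(z)|\le|z|$ and the residuals decrease geometrically before the stop. The returned iterate thus has norm at most $\|\bm{G}\|\,\|\bm{y}\|/(1-\sqrt\kappa)$, and the normalized squared error is uniformly integrable. It suffices to bound the limiting error at the times satisfying (\ref{eq:stop}).

\emph{State evolution.} Write the prior as a mass $1-\epsilon$ at zero plus $\epsilon\nu$, with $\nu$ a probability law. Let $R_t(\zeta)$ be the risk of the denoiser at step $t$, given $\zeta$. The bounds above give
\begin{equation}
R_t(\zeta)\le\epsilon\Big[(1+2a)\tau_t^2+\int v\zeta x^2\,\one\{v\zeta x^2\le b\tau_t^2\}\,\nu(dx)\Big].\label{eq:risk}
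\end{equation}
We have $\tau_{t+1}^2=\sigma^2+(c_j/\delta_j)\E R_t(\zeta)$. The squared error on the block, divided by $n$, tends to $\mathcal{E}_t=c_j\E[R_t(\zeta)/(v\zeta)]$. Below, $X$ is uniform on $[0,1]$, so that $\E e^{\beta X}=1+\Phi(\beta)$.

\emph{Part 1.} Take $\zeta=(1+\zeta_0)e^{\beta X}-1$, where $\zeta_0=a\Phi(\beta)/(1+\Phi(\beta))$. Then $\E\zeta=(1+a)\Phi(\beta)$. On its support, $\zeta$ has density $1/(\beta(1+\zeta))$, so for all $z\ge0$,
\[
\E[(1+\zeta)\one\{\zeta\le z\}]\le\frac z\beta,\qquad
\E\frac1\zeta\le\min\Big\{\frac1{\zeta_0},\frac{\log(1+1/\zeta_0)}\beta\Big\}\le\frac3{a\beta}.
\]
The last step uses $1/\zeta_0\le(1+2/\beta)/a$, taking the first bound for $\beta\le1$ and the second for $\beta\ge1$. From (\ref{eq:risk}) and (\ref{eq:kappa}),
\[
\tau_{t+1}^2+\frac{v\mathcal{E}_t}{\delta_j}=\sigma^2+\frac{c_j}{\delta_j}\E\Big[\Big(1+\frac1\zeta\Big)R_t(\zeta)\Big]\le\sigma^2+\kappa\tau_t^2 .
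\]
Under (\ref{eq:stop}) this gives $\mathcal{E}_t\le\sigma^2\delta_j/v$, as claimed.

\emph{Part 2.} Take $\zeta=e^{\beta X}$. Then $\E[\zeta\one\{\zeta\le z\}]\le(z-1)_+/\beta$. For the three-point prior of amplitude $\mu$, (\ref{eq:risk}) gives
\[
\tau_{t+1}^2\le\sigma^2+\frac{k_j}{\delta_j}\Big[(1+2a)\tau_t^2+\frac{(b\tau_t^2-v\mu^2)_+}\beta\Big].
\]
The hypothesis on $\mu$ says that $k_jv\mu^2/(\delta_j\beta)\ge\sigma^2$. If $b\tau_t^2\ge v\mu^2$, it follows that $\tau_{t+1}^2<\kappa\tau_t^2$. So (\ref{eq:stop}) forces $b\tau_t^2<v\mu^2$. As $\zeta\ge1$, the integral in (\ref{eq:risk}) then vanishes, and $\mathcal{E}_t\le2k_j\tau_t^2/v\le2k_j\mu^2/b$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:total}]
By the properties of $b$, there is $K_0=K_0(a)>0$ such that $b(\epsilon_j)+6/a\le2(1+a)\ell_j+K_0$ for all $\epsilon_j\in(0,1]$. Choose $K$ with $\log(1+K)>2K_0/a$, and set
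\[
\beta_j=\log(1+Kz_j),\qquad \delta_j=(1+3a)\Big(k_j+\frac{h_j}{\log(1+z_j)}\Big).
\]
We may assume $K\ge1$. By concavity, $\beta_j\ge\min\{1,z_j\}\log(1+K)$. Since $4\ell_j>1/2$,
\[
\frac{K_0}{\beta_j}<\frac a2\Big(1+\frac1{z_j}\Big)\le a+\frac{4a\ell_j}{\log(1+z_j)},
\]
and (\ref{eq:kappa}) follows. As $\Phi(\beta_j)\le Kz_j$, Part 1 of Theorem~\ref{thm:ach} gives $D_j\le2KD\delta_j/\delta$. Now sum over $j$.
\end{IEEEproof}

\section{Optimal Measurement and Power Allocation}

The upper and lower bounds are closest in the \emph{sparse limit}, which is taken after $n\to\infty$. In this limit $\delta$ and all $\epsilon_j$ tend to zero, while the $c_j$ and the loads $H_j=h_j/\delta$ stay fixed. The scheme of \cite{ZD} has infinite minimax error there when $\sum_jH_j>1$. We place no restriction on the loads.

Fix $S_1,\dots,S_s>0$, and define amplitude thresholds $\mu_j$ by $k_j\mu_j^2\sigma_j^2=S_j\delta\sigma^2$. Call $(S_j)$ \emph{attainable} if schemes can be chosen along the limit so that $\sup_{\mu\ge\mu_j}\rho_j(\mu)\to0$ for every $j$. This means that each block is recovered whenever its own amplitude reaches its threshold. Below, $\theta$ ranges over positive vectors with $\sum_j\theta_j=1$. Put $\Psi(\beta)=e^\beta-1$, and for $\varphi\in\{\Psi,\Phi\}$ let
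\begin{equation}
T_j=\sqrt{c_j\theta_j\,\varphi(H_j/\theta_j)},\qquad \mathcal{R}_\varphi=\min_\theta\Big(\sum_jT_j\Big)^2.\label{eq:opt}
\end{equation}

\begin{thm}\label{thm:alloc}
The following hold in the sparse limit, over all schemes.
\begin{enumerate}
\item The closure of the attainable set consists of the vectors $(S_j)$ for which some $\theta$ satisfies
\begin{equation}
H_j\le\theta_j\log(1+S_j/\theta_j)\quad\text{for all }j.\label{eq:region}
\end{equation}
\item Under the budget $\sum_jc_j\sigma_j^2=1$, the infimum of $\sum_jk_j\mu_j^2/(\delta\sigma^2)$ over attainable thresholds is $\mathcal{R}_\Psi$.
\item Under the same budget, the infimum of $\sum_jD_j/(\delta\sigma^2)$ lies between $\mathcal{R}_\Phi/e$ and $\mathcal{R}_\Phi+o(1)$.
\end{enumerate}
The values $\mathcal{R}_\Psi$ and $\mathcal{R}_\Phi$ are approached by block-diagonal schemes with $\delta_j=\theta_j\delta$ and $c_j\sigma_j^2=T_j/\sum_lT_l$, where $\theta$ is a minimizer in (\ref{eq:opt}).
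\end{thm}

\begin{IEEEproof}
If $(S_j)$ is attainable, apply (\ref{eq:directsum}) at $\mu_j$ and pass to a subsequence on which every $\delta_j/\delta$ converges. The limits satisfy (\ref{eq:region}), and they are positive because $H_j>0$.

Conversely, $k_j/\delta\to0$ and $k_jb(\epsilon_j)/\delta\to H_j$. Hence (\ref{eq:kappa}) eventually holds with $\delta_j=\theta_j\delta$ and any fixed $\beta_j>H_j/\theta_j$. If (\ref{eq:region}) is strict, take $\beta_j=\log(1+S_j/\theta_j)$ in Part 2 of Theorem~\ref{thm:ach}. This proves the first claim.

Condition (\ref{eq:region}) is equivalent to $S_j\ge\theta_j\Psi(H_j/\theta_j)$. Under the budget, the Cauchy--Schwarz inequality gives, as in \cite{ZD},
\[
\sum_j\frac{\theta_j\varphi(H_j/\theta_j)}{\sigma_j^2}\ge\Big(\sum_jT_j\Big)^2,
\]
with equality when $c_j\sigma_j^2\propto T_j$. For $\varphi=\Psi$ this proves the second claim. For $\varphi=\Phi$, combine it with (\ref{eq:blocklower}) and Part 1 of Theorem~\ref{thm:ach}, and let $a\downarrow0$ and $\beta_j\downarrow H_j/\theta_j$.
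\end{IEEEproof}

\section{Discussion}

\subsection{From the Square-Root Law to a Linear Law}

Write $H_j=\Lambda\pi_j$, where $\pi$ is a fixed probability vector and $\Lambda$ is the total load. With equal block powers, Jensen's inequality gives $\min_\theta\sum_j\theta_j\varphi(H_j/\theta_j)=\varphi(\Lambda)$. The ratio $\mathcal{R}_\varphi/\varphi(\Lambda)$ thus measures the gain from power allocation in (\ref{eq:opt}).

As $\Lambda\to0$, we use $\varphi(\beta)\ge\varphi'(0)\beta$, with asymptotic equality for small $\beta$. This gives
\[
\sigma_j^2\to\frac{\sqrt{\pi_j/c_j}}{\sum_l\sqrt{c_l\pi_l}},\qquad \frac{\mathcal{R}_\varphi}{\varphi(\Lambda)}\to\Big(\sum_j\sqrt{c_j\pi_j}\Big)^2 .
\]
Since $\pi_j/c_j$ is asymptotically proportional to $M^{\#}(\epsilon_j)$, these are the allocation and the gain found in \cite{ZD}.

As $\Lambda\to\infty$, the minimizer satisfies $\theta\to\pi$, for otherwise some $T_j$ would be exponentially larger than the objective at $\theta=\pi$. With $\beta_j=H_j/\theta_j$, stationarity says that $T_j\big(\beta_j\varphi'(\beta_j)/\varphi(\beta_j)-1\big)/\theta_j$ does not depend on $j$. Since $\beta_j\sim\Lambda$ and $\varphi'/\varphi\to1$, we obtain $T_j/\sum_lT_l\to\pi_j$. Hence $\sum_jT_j\sim\prod_j(T_j/\pi_j)^{\theta_j}$, and the identity $\sum_j\theta_j\beta_j=\Lambda$ gives
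\[
\sigma_j^2\to\frac{\pi_j}{c_j},\qquad \frac{\mathcal{R}_\varphi}{\varphi(\Lambda)}\to\exp\Big(-\sum_j\pi_j\log\frac{\pi_j}{c_j}\Big).
\]
The power is now proportional to $M^{\#}(\epsilon_j)$ itself, and the gain is set by a Kullback--Leibler divergence. For $c=(0.01,0.99)$ and $\pi=(1/2,1/2)$, the optimal ratio $\sigma_1^2/\sigma_2^2$ moves from $\sqrt{99}$ to $99$ between the two limits. The ratio $\mathcal{R}_\varphi/\varphi(\Lambda)$ moves from about $0.60$ to about $0.20$.

\subsection{Comparison with the Multiple-Access Bound}

The usual converse requires $\sum_{j\in J}H_j\le\log(1+\sum_{j\in J}S_j)$ for every set $J$ of blocks. All these conditions hold for $H_j=2^{j-1}$ and $\log(1+S_j)=2^j$, $1\le j\le s$. However, $S_j>2$ implies $\frac14\log(1+4S_j)<H_j$, so (\ref{eq:region}) needs $\theta_j>1/4$ for every $j$. At these amplitudes and powers, every scheme needs more than $s/4$ times a number of measurements that the usual converse permits.

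\subsection{Remaining Gaps}

The exact results concern recovery thresholds in the sparse limit. For the blockwise MSE a factor $e$ remains. For $D_{\rm tot}$ at an unchanged number of measurements, Theorem~\ref{thm:alloc} leaves a factor $es$. Theorem~\ref{thm:total} and Corollary~\ref{cor:total} remove the dependence on $s$ and need no sparse limit, but they differ by the additive term $\sum_jk_j$ and by the stated constants. We do not claim that block-diagonal matrices minimize the MSE exactly.

\section{Conclusion}

We have bounded how far power allocation for non-uniformly sparse signals can be improved when the matrix and decoder are arbitrary. If the entries are independent and their amplitudes are unknown, every scheme must in effect divide its measurements among the blocks. In the sparse limit, measuring the blocks separately is optimal for recovery thresholds under three-point priors, and is within a factor $e$ of optimal for the blockwise minimax MSE. The square-root law is the low-load end of the resulting allocation, and a linear law is the high-load end.

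\medskip
\noindent\emph{Typographical correction.} The last paragraph of the proof of Theorem~\ref{thm:block} should begin: ``Now $D_j\ge k_j\mu^2\rho_j(\mu)$ for every $\mu$.''

\end{document}
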